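# CONSTRAINT SCALING AND THE LOCAL RATE OF A QP-FREE NEWTON-TYPE METHOD FOR VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The QP-free method of Kanzow and Qi is stated to converge superlinearly at every strongly regular KKT point of a variational inequality. We ask whether its order of convergence depends on the units in which the constraints are written. It does, so that statement is false. At a strongly regular KKT point we prove the following. (a) Every sequence of iterates that accumulates there converges either superlinearly or exactly linearly. (b) Under strict complementarity, and for an acceptance parameter $\gamma\ge1/3$, an explicit threshold on the gradients of the inactive constraints decides whether the linear case occurs, up to a null set of gradients. (c) If some constraint with a zero multiplier has a nonzero gradient, then the constraints can be rescaled, with a large parameter $\lambda$, so that convergence is linear with factor $1-\Theta(\lambda^{-4})$ from all but a fraction $O(\lambda^{-1/2})$ of each sufficiently small local level set of the merit function. (d) Changing the reference value in one test restores superlinear convergence without any additional linear system.

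**Key Words:** Variational inequality problem, Newton's method, active set strategy, strong regularity, scaling, rate of convergence.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, let $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and put $X:=\{x\mid h(x)=0,\ g(x)\ge0\}$. The *variational inequality problem* asks for an $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. Its *Karush-Kuhn-Tucker (KKT) points* $w=(x,y,z)$ are the zeros of
$$\Phi(w):=\begin{pmatrix}F(x)+\nabla h(x)y-\nabla g(x)z\\ h(x)\\ \varphi(g(x),z)\end{pmatrix},$$
where the Fischer function $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ from [7] is applied componentwise. Facchinei, Fischer, Kanzow and Peng [6] proposed to find them by solving
$$\min\ \Psi(w):=\tfrac12\|\Phi(w)\|^2\quad\text{s.t.}\quad z\ge0. \tag{1}$$

Kanzow and Qi [13] gave a method for (1) which keeps $z\ge0$ and needs one linear system per iteration. It estimates the set of vanishing multipliers by the technique of [5] and tries a *fast step* which sets them to zero. If this does not reduce $\Psi$ by a factor $\gamma$, it takes a *safe step* with a line search. Theorem 5.10 of [13] states that, near a KKT point which is strongly regular in the sense of Robinson [15], all steps are eventually fast and convergence is superlinear. (We use the text and numbering of the revised preprint of [13], dated November 10, 1997.)

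Multiplying a constraint by a positive number changes neither $X$ nor strong regularity. The safe step, however, combines a Gauss-Newton step in some variables with an unscaled gradient step in the others. Does the order of convergence depend on the units of the constraints?

We show that it does. Theorem 5.10 (b)–(d) of [13] fails already for $F(x)=x$ and $g(x)=x/2$. Our main purpose is to determine what is true instead. At a strongly regular KKT point $w^*$ we obtain the following results.

(a) Either all steps are eventually fast and convergence is superlinear, or all steps are eventually safe and convergence is exactly linear (Theorem 4.4).

(b) Under strict complementarity, the relevant quantity is a number $\kappa$ that depends only on the gradients of the *inactive* constraints. For $\gamma\ge1/3$, the linear case is impossible if $\kappa$ is below an explicit constant $\kappa_\gamma<4/3$. If $\kappa>\kappa_\gamma$, it occurs for all gradients outside a null set (Theorem 5.1).

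(c) Superlinear convergence holds for all scalings of the constraints with $z_j^*=0$ if and only if all these constraints have zero gradient at $x^*$ (Corollary 6.4). Otherwise, for any parameters of the method, a suitable scaling makes the linear case typical near $w^*$, and we determine the sharp order of its rate (Theorem 6.1).

(d) A small change in the acceptance test gives the method all the properties announced in [13] (Theorem 7.1).

Later work has weakened strong regularity considerably for other algorithms; see Izmailov and Solodov [11], Facchinei, Fischer and Herrich [3], and Fischer et al. [8]. We know of no earlier counterexample to the theorem in [13], and of no analysis of its linear regime.

The closest phenomena occur in bound-constrained optimization. The projected Newton method of Bertsekas [1] also decouples the nearly active variables, and its superlinear convergence is proved under strict complementarity. Heinkenschloss, Ulbrich and Ulbrich [10] showed that affine-scaling Newton methods can lose their fast rate without that assumption. Since $\nabla\Psi(w^*)=0$, every active bound of (1) is degenerate, even when the variational inequality is strictly complementary. The failure studied here differs from the Maratos effect [14] in that the rejected step has an error of first order.

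Section 2 collects background material. Section 3 states the algorithm and the counterexample. Sections 4–7 prove (a)–(d) in this order, and Section 8 contains some final remarks.

Concerning notation, all vector norms are Euclidean and matrix norms are the induced ones. The operations $\min$ and $(\cdot)_+:=\max\{0,\cdot\}$ act componentwise. The columns of $\nabla g_J(x)$ are the gradients $\nabla g_j(x)$, $j\in J$. For a matrix $G$, we write $G_j$ for a column and $G_T$ for the columns with indices in $T$.

## 2 Mathematical Background

Throughout, $w^*=(x^*,y^*,z^*)$ denotes a strongly regular KKT point. The following facts are Propositions 2.2, 2.4 and 2.5 of [13]; see also [4]. Here $\partial\Phi$ is Clarke's generalized Jacobian.

**Proposition 2.1** *The function $\Psi$ is continuously differentiable, and $\nabla\Psi(w)=H^T\Phi(w)$ for all $H\in\partial\Phi(w)$. For $w$ near $w^*$, the matrices $H$ and $H^{-1}$ are uniformly bounded, the quotient $\|\Phi(w)\|/\|w-w^*\|$ lies between two positive constants, and*
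$$\Phi(w)=H(w-w^*)+o(\|w-w^*\|).$$
*The remainder is $O(\|w-w^*\|^2)$ if $F'$, $h''$ and $g''$ are locally Lipschitz continuous.*

We also use three properties of $\varphi$. First, $|\varphi(a,b)|\le2|a|$ for $b\ge0$. Second, $\varphi^2$ has a globally Lipschitz gradient, because it is homogeneous of degree two and smooth away from the origin. Third, by [16],
$$(2-\sqrt2)\,|\min\{a,b\}|\le|\varphi(a,b)|\le(2+\sqrt2)\,|\min\{a,b\}|. \tag{2}$$

Define
$$J:=\{j\mid z_j^*=0\},\qquad N:=\{j\in J\mid g_j(x^*)>0\},\qquad K:=J\setminus N.$$
Thus $N$ indexes the inactive constraints, and strict complementarity means $K=\emptyset$. We write $w-w^*=(u,\zeta)$, where $\zeta:=z_J$ and $u$ collects the other components.

We arrange the rows of $\Phi$ in three blocks. The second and third blocks consist of $\varphi(g_j(x),z_j)$ for $j\in N$ and $j\in K$, respectively. The first block contains all remaining rows. The first two blocks are continuously differentiable near $w^*$. The Jacobian of the first block at $w^*$ has the form $(A_0,-G)$, where $A_0$ is square and $G$ is $\nabla g_J(x^*)$ with zero rows appended.

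If $A_0$ is nonsingular, we put
$$a:=A_0u,\qquad r:=a-G\zeta,$$
and define the matrix $W$ by $Wa=\nabla g_K(x^*)^T(x-x^*)$. In this notation, Robinson's characterization [15, Theorem 3.1] reads as follows.

**Proposition 2.2** *A KKT point is strongly regular if and only if $A_0$ is nonsingular and $WG_K$ has positive principal minors.*

In particular, $G_K$ has full column rank. Moreover, $w^*$ remains a strongly regular KKT point, with the same $A_0$, if the functions $g_j$, $j\in J$, are multiplied by positive numbers.

Both $(a,\zeta)$ and $(r,\zeta)$ are linear coordinates for $w-w^*$. Split $H\in\partial\Phi(w)$ as $H=(A,B)$ according to $(u,\zeta)$, and let $\hat A:=AA_0^{-1}$. Linearization and the formula for $\partial\Phi$ in [13, Proposition 2.1] give, as $w\to w^*$,
$$\Phi=\begin{pmatrix}r\\-\zeta_N\\ \varphi(Wa,\zeta_K)\end{pmatrix}+o(\|\Phi\|),\quad
\hat A=\begin{pmatrix}I\\0\\ \Delta_1W\end{pmatrix}+o(1),\quad
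B=\begin{pmatrix}-G_N&-G_K\\-I&0\\0&\Delta_2\end{pmatrix}+o(1). \tag{3}$$
Here $\Phi$ stands for $\Phi(w)$, and $\Delta_1,\Delta_2$ are diagonal matrices, depending on $H$, with entries in $[-2,0]$. All Landau symbols in our local analysis refer to $w\to w^*$ with $z\ge0$ and $w\ne w^*$. They are uniform in $H$ and in stepsizes $t\in[0,1]$.

## 3 Statement of Algorithm and a Counterexample

The parameters of the method are $\sigma,\beta,\gamma\in(0,1)$, $c,\delta>0$, and a continuous function $\rho\ge0$ that vanishes exactly at $0$.

**Algorithm 3.1** *(Kanzow and Qi [13])*

*(S.0) Choose $w^0$ with $z^0\ge0$, and set $k:=0$.*

*(S.1) If $w^k$ is a stationary point of (1), stop. Otherwise let*
$$J_k:=\big\{j\mid z_j^k\le\min\{\delta,c\sqrt{\|\Phi(w^k)\|}\}\big\}.$$

*(S.2) Select $(A_k,B_k)\in\partial\Phi(w^k)$, where $B_k$ contains the columns belonging to $z_{J_k}$. Solve*
$$\big(A_k^TA_k+\rho(\Psi(w^k))I\big)s^k=-A_k^T\Phi(w^k), \tag{4}$$
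*and put $v^k:=\min\{z^k_{J_k},B_k^T\Phi(w^k)\}$, $d^k:=(s^k,-z^k_{J_k})$ and $\tilde d^k:=(s^k,-v^k)$.*

*(S.3) Let $\tau_k$ be the largest number in $(0,1]$ for which $\hat w^k:=w^k+\tau_kd^k$ is feasible for (1). If*
$$\Psi(\hat w^k)\le\gamma\Psi(w^k), \tag{5}$$
*set $w^{k+1}:=\hat w^k$ (fast step). Otherwise set $w^{k+1}:=w^k+\tau_kt_k\tilde d^k$ (safe step), where $t_k$ is the largest of $1,\beta,\beta^2,\dots$ such that*
$$\Psi(w^k+\tau_kt_k\tilde d^k)\le(1-\sigma\tau_kt_k^2)\Psi(w^k). \tag{6}$$

*(S.4) Increase $k$ by one and return to (S.1).*

We call an infinite sequence of iterates a *run*. When discussing a single iteration, we omit the index $k$ and mark quantities at the next iterate by a superscript $+$. Outside Algorithm 3.1, the symbol $A_0$ always denotes the fixed matrix of Section 2.

The global theory in [13, Theorems 3.6 and 4.2] is not affected by our results.

**Proposition 3.2** *Algorithm 3.1 is well-defined, its iterates satisfy $z^k\ge0$, and every accumulation point of a run is stationary for (1).*

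The local theory has a gap. The proof of Lemma 5.9 in [13] uses $z_J^{k+1}=0$, which presupposes that step $k$ is fast. That lemma is then used to show that fast steps are accepted. The next example shows that the gap cannot be closed.

**Example 3.3** Let $n=m=1$, $p=0$, $F(x)=x$ and $g(x)=x/2$. The unique KKT point $w^*=(0,0)$ is strongly regular. Consider an iterate in the convex cone
$$\mathcal C:=\{(x,z)\mid z>0,\ 0.4z\le x\le0.5z\}.$$
On $\mathcal C$, the value and the partial derivatives of $\varphi$ at $(x/2,z)$ satisfy
$$-0.22z\le\varphi\le-0.18z,\qquad-0.81\le\varphi_1\le-0.75,\qquad-0.03\le\varphi_2<0.$$
Hence $0.18z\le\|\Phi\|\le0.25z$. Suppose that $z$ is so small that $z\le\min\{\delta,0.18c^2\}$ and $\rho(\Psi)\le1$. Then $J_k=\{1\}$, $\tau=1$, $A=(1,\varphi_1/2)^T$ and $B=(-1/2,\varphi_2)^T$. We obtain
$$v=B^T\Phi=-\tfrac12(x-z/2)+\varphi_2\varphi\in(0,0.06z).$$

By homogeneity, $\Phi=Ax+Bz$. Equation (4) therefore shows that $x+s$ is a convex combination of $x$ and
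$$-\frac{A^TB}{A^TA}\,z=\frac{1-\varphi_1\varphi_2}{2+\varphi_1^2/2}\,z\in[0.4z,0.44z],$$
with weight at most $1/2$ on $x$. Thus $0.4z\le x+s\le0.47z$.

The trial point $\hat w=(x+s,0)$ has $\|\Phi(\hat w)\|=x+s\ge0.4z>\|\Phi\|$, so it is rejected. The point $(x+s,z-v)$ lies in $\mathcal C$ because $0.47/0.94=0.5$. By convexity, the safe step stays in $\mathcal C$, and
$$0.94z\le z^+<z.$$

Consequently, a run started in $\mathcal C$ near $w^*$ never takes a fast step. It converges to $w^*$ by Proposition 3.2, since $\mathcal C$ contains no stationary point, and it does not converge superlinearly. For the parameters used in [13, Section 6], one may take $w^0=(0.045,0.1)$. The estimates hold for arbitrary stepsizes in $(0,1]$, so the nonmonotone line search used there does not help.

## 4 Local Convergence

Let $P$ be the orthogonal projector onto the range of $A$, and let $q:=A_0s$. Fix a ball $U$ around $w^*$ on which Proposition 2.1 applies. The local level sets
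$$\Lambda_\ell:=\{w\in U\mid z\ge0,\ \|\Phi(w)\|\le\ell\}$$
shrink to $w^*$ as $\ell\to0$. Statements on quadratic convergence use the following condition:

(Q) $F'$, $h''$ and $g''$ are locally Lipschitz continuous, and $\rho(\Psi)=O(\sqrt\Psi)$.

We begin by describing a single iteration.

**Lemma 4.1** *For iterates $w$ sufficiently close to $w^*$, the following statements hold:*

*(a) $J_k=J$, $\tau=1$, $s=O(\|\Phi\|)$ and $\|v\|\le\|B^T\Phi\|$.*

*(b) $\hat Aq=-P\Phi+o(\|\Phi\|)$, $\ \|q\|\le\|P\Phi\|+o(\|\Phi\|)$, and $v_N=\zeta_N-(G_N^Tr)_++o(\|\Phi\|)$.*

*(c) $\|\hat w-w^*\|=O(\|\zeta\|)+o(\|w-w^*\|)$. Under (Q), the last term is $O(\|w-w^*\|^2)$.*

*(d) If $\ell$ is small, $w\in\Lambda_\ell$, and a fast or safe step leads to a point $w^+$ with $\|\Phi(w^+)\|\le\ell$, then $w^+\in\Lambda_\ell$.*

**Proof.** For $j\in J$ we have $z_j=O(\|\Phi\|)$, while the other multipliers stay away from zero. Hence $J_k=J$. Since $(A^TA)^{-1}$ is bounded, $s=O(\|\Phi\|)$, and thus $\tau=1$. The bound on $v$ follows from $\zeta\ge0$. This proves (a).

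By (4), $As=-P\Phi-\rho(\Psi)A(A^TA)^{-1}s$. Together with (3), this gives (b). Statement (c) follows from $\hat w-w^*=(u+s,0)$, Proposition 2.1 and
$$\big(A^TA+\rho(\Psi)I\big)(u+s)=-A^TB\zeta-A^T\big(\Phi-H(w-w^*)\big)+\rho(\Psi)u.$$
In (d), statement (a) gives $\|w^+-w^*\|=O(\ell)$, so $w^+\in U$. $\square$

In the coordinates $(a,\zeta)$, the trial point is $(a+q,0)$, and the safe step leads to $(a+tq,\zeta-tv)$. To estimate $t$, define
$$D:=\|P\Phi\|^2+v^TB^T\Phi,\qquad S:=\|q+Gv\|^2+\|v\|^2+\|Wq\|^2.$$
Since $\zeta\ge0$, we have $v_j(B^T\Phi)_j\ge v_j^2$ for each $j$. Therefore
$$D\ge\|P\Phi\|^2+\|v\|^2. \tag{7}$$

**Lemma 4.2** *There is a constant $c_0>0$, depending only on $\beta$, with the following property. For each $\nu\in(0,1]$, every iterate sufficiently close to $w^*$ with $D\ge\nu(S+\|\Phi\|^2)$ has stepsize $t\ge c_0\nu$ in (6).*

**Proof.** Lemma 4.1 (b) gives $\nabla\Psi(w)^T\tilde d=-D+o(\|\Phi\|^2)$. Along $t\tilde d$, up to terms $o(\|\Phi\|)$, the first two blocks of $\Phi$ change by $t(q+Gv,v_N)$, and the arguments of the third block change by $t(Wq,-v_K)$. Since $\varphi^2$ has a Lipschitz gradient, there is an absolute constant $C_0\ge1$ such that
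$$\Psi(w+t\tilde d)-(1-\sigma t^2)\Psi(w)\le-tD+C_0t^2(S+\|\Phi\|^2)+o(\|\Phi\|^2).$$
Take the largest power $t$ of $\beta$ not exceeding $\nu/(2C_0)$. The right-hand side is then at most $-t\nu\|\Phi\|^2/2+o(\|\Phi\|^2)<0$. Hence $c_0:=\beta/(2C_0)$ has the required property. $\square$

We call $\chi\ge1$ a *condition bound* if $\|G\|\le\chi$, $\|W\|\le\chi$ and
$$\|Au\|+\|\zeta\|\le\chi\|\Phi\|$$
for all $w$ near $w^*$ with $z\ge0$ and all $H\in\partial\Phi(w)$. Such a number exists by Proposition 2.1.

**Lemma 4.3** *Let $\chi$ be a condition bound. Then every feasible $w\ne w^*$ sufficiently close to $w^*$ is nonstationary and has stepsize $t\ge c_0/(8\chi^2)$.*

**Proof.** Separating the indices with $v_j=\zeta_j$ from the others, we find $\zeta^TB^T\Phi\le D+\|\zeta\|\sqrt D$. Hence
$$\|\Phi\|^2=(P\Phi)^TAu+\zeta^TB^T\Phi+o(\|\Phi\|^2)\le D+\chi\|\Phi\|\sqrt D+o(\|\Phi\|^2).$$
This forces $D\ge\|\Phi\|^2/(4\chi^2)$, whereas $D=0$ at a stationary point. By (7) and Lemma 4.1 (b), $S\le3\chi^2D+o(\|\Phi\|^2)$. Thus $S+\|\Phi\|^2\le8\chi^2D$, and Lemma 4.2 applies. $\square$

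We can now state what replaces Theorem 5.10 of [13].

**Theorem 4.4** *Assume that a run of Algorithm 3.1 has a strongly regular KKT point $w^*$ as an accumulation point, and let $\chi$ be a condition bound. Then $w^k\to w^*$, and exactly one of the following statements holds:*

*(i) Eventually all steps are fast. The convergence is Q-superlinear, and Q-quadratic under (Q).*

*(ii) Eventually all steps are safe, and*
$$\liminf_{k\to\infty}\frac{\|w^{k+1}-w^*\|}{\|w^k-w^*\|}>0,\qquad\limsup_{k\to\infty}\frac{\Psi(w^{k+1})}{\Psi(w^k)}\le1-\frac{\sigma c_0^2}{64\chi^4}.$$

**Proof.** The values $\Psi(w^k)$ decrease to zero, so $w^k\to w^*$ by Lemma 4.1 (d). A sufficiently late fast step produces $\zeta=0$. By Lemma 4.1 (c), the next trial point then satisfies (5), and (i) follows by induction.

Otherwise all late steps are safe. The second inequality in (ii) follows from (6) and Lemma 4.3. Suppose that the first one fails. Along a subsequence, both $u+ts$ and $\zeta-tv$ are then $o(\|w-w^*\|)$.

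If $t=1$, this gives $\hat w-w^*=o(\|w-w^*\|)$ directly. If $t\le\beta$, then $\zeta-tv\ge(1-\beta)\zeta\ge0$, and Lemma 4.1 (c) gives the same conclusion. In both cases (5) eventually holds along the subsequence, a contradiction. $\square$

We call a run of type (ii) *slow*.

## 5 Strictly Complementary KKT Points

Let $K=\emptyset$. By (3) and Lemma 4.1, $q=-r+o(\|\Phi\|)$ and
$$\|\Phi\|^2=\|r\|^2+\|\zeta\|^2+o(\|\Phi\|^2),\qquad\|\Phi(\hat w)\|=\|G\zeta\|+o(\|\Phi\|). \tag{8}$$
A safe step takes the form
$$a^+=(1-t)a+tG\zeta+o(\|\Phi\|),\qquad\zeta^+=(1-t)\zeta+t(G^Tr)_++o(\|\Phi\|). \tag{9}$$
Neither $F$ nor the active constraints appear in the leading terms. This suggests the definition
$$\kappa:=\max\big\{\|\nabla g_J(x^*)\zeta\|^2\ \big|\ \zeta\ge0,\ \|\zeta\|\le1\big\},$$
with $\kappa:=0$ if $J=\emptyset$. Let $\theta_\gamma$ be the positive root of $2\theta^2+\theta=1/\gamma$, and put
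$$\kappa_\gamma:=\frac1{\theta_\gamma(1+\theta_\gamma)}.$$
Then $1/\gamma-1/\kappa_\gamma=\theta_\gamma^2$ and $\gamma<\kappa_\gamma<4/3$. For the value $\gamma=0.9$ used in [13], we have $\kappa_\gamma\approx1.214$.

**Theorem 5.1** *Assume that $w^*$ is a strongly regular and strictly complementary KKT point.*

*(a) If $\kappa<\gamma$, or if $\gamma\ge1/3$ and $\kappa<\kappa_\gamma$, then no slow run converges to $w^*$.*

*(b) There is a Lebesgue null set $\mathcal N\subseteq\mathbb R^{n\times|J|}$, depending only on $\sigma$, $\beta$ and the dimensions, with the following property. If $\kappa>\kappa_\gamma$ and $\nabla g_J(x^*)\notin\mathcal N$, then slow runs converging to $w^*$ start in every neighbourhood of $w^*$.*

**Proof.** (a) Along a slow run, (8) and the failure of (5) give
$$\kappa\|\zeta\|^2\ge\|G\zeta\|^2\ge(\gamma-o(1))(\|r\|^2+\|\zeta\|^2).$$
This is impossible if $\kappa<\gamma$. In the remaining case, it shows that $\|\zeta\|$, $\|G\zeta\|$ and $\|\Phi\|$ are of the same order, and that
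$$\|r\|^2\le(1/\gamma-1/\kappa+o(1))\|G\zeta\|^2.$$
Since $\kappa<\kappa_\gamma$ and $\gamma\ge1/3$, there is a positive $\theta<\theta_\gamma\le1$ such that eventually $\|r\|\le\theta\|G\zeta\|$. From $a=G\zeta+r$ we obtain $(1-\theta)\|G\zeta\|\le\|a\|\le(1+\theta)\|G\zeta\|$ and
$$2a^TG\zeta\ge\|a\|^2+(1-\theta^2)\|G\zeta\|^2\ge\frac{2\|a\|^2}{1+\theta}.$$

Furthermore, the identity $\|(G^Tr)_+\|^2=r^TG(G^Tr)_+$ implies $\|(G^Tr)_+\|\le\sqrt\kappa\|r\|\le\kappa\theta\|\zeta\|$. Hence (9) yields
$$\|a^+\|\ge\Big(1-t+\frac t{1+\theta}-o(1)\Big)\|a\|,\qquad\|\zeta^+\|\le\big(1-t+t\kappa\theta+o(1)\big)\|\zeta\|.$$
Now $\kappa\theta<1/(1+\theta)$, and $t$ is bounded away from zero by Lemma 4.3. Therefore $\|\zeta^k\|/\|a^k\|\to0$. This contradicts $\|a\|\le2\sqrt\kappa\|\zeta\|$.

(b) We first find a ray that is invariant under the leading terms of (9). Let $\bar\zeta$ be a maximizer in the definition of $\kappa$ whose support $T$ is minimal. Then $\bar\zeta_T$ is a local maximizer of the Rayleigh quotient of $G_T^TG_T$. Hence it is an eigenvector for the largest eigenvalue, which is $\kappa$. This eigenvalue is simple, for otherwise its eigenspace would contain a maximizer with smaller support. Optimality also gives $G_j^TG\bar\zeta\le0$ for $j\notin T$.

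Consider the symmetric matrix
$$M:=\begin{pmatrix}I&-G_T\\-G_T^T&I+G_T^TG_T\end{pmatrix}.$$
Each positive eigenvalue $\kappa_i$ of $G_T^TG_T$ gives two eigenvalues $\mu_i<1<1/\mu_i$ of $M$, with $\mu_i+1/\mu_i=2+\kappa_i$. All other eigenvalues of $M$ equal $1$. Define $\theta>0$ by $\kappa\theta(1+\theta)=1$. The smallest eigenvalue of $M$ is then $\mu=\theta/(1+\theta)$. It is simple and has the eigenvector
$$\bar e:=\big((1+\theta)G\bar\zeta,\ \bar\zeta_T\big).$$

We exclude three coincidences:

1. $G_j^TG\bar\zeta=0$ for some $j\notin T$;
2. $2\mu/(\mu^2+\sigma)\in\{1,\beta,\beta^2,\dots\}$;
3. $2/(\mu+1/\mu_i)\in\{1,\beta,\beta^2,\dots\}$ for some $i$.

For fixed $T$, the direction of $G\bar\zeta$ is determined by $G_T$ up to sign. The first condition therefore defines a null set by Fubini's theorem. If $G$ is multiplied by a positive scalar, the left-hand sides of the other two conditions are nonconstant analytic functions of that scalar. These conditions thus hold at only countably many points of each ray, and they also define null sets. Let $\mathcal N$ be the union of all these sets over $T$.

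Now consider iterates near $w^*$ with $\zeta_j=0$ for $j\notin T$ and with $e:=(a,\zeta_T)$ in a narrow cone around $\bar e$. At $\bar e$ we have $r=\theta G\bar\zeta$, so $G_j^Tr$ is positive for $j\in T$ and negative otherwise. It follows that $v_j=0$ exactly for $j\notin T$, and (9) becomes
$$e^+=(I-tM)e+o(\|e\|).$$

At $\bar e$ we also have $\|r\|^2+\|\zeta\|^2=(2\theta^2+\theta)\|G\zeta\|^2<\|G\zeta\|^2/\gamma$, because $\theta<\theta_\gamma$. By (8), the fast step is rejected if the cone is narrow enough.

The limiting form of (6) on the ray is $(1-t\mu)^2\le1-\sigma t^2$, that is, $t\le2\mu/(\mu^2+\sigma)$. By the second exclusion, the stepsize has one constant value $t$ in a sufficiently narrow cone near $w^*$. The map $e\mapsto e^+$ is therefore continuous there.

It remains to find a run that stays in the cone. We use the Lyapunov-Perron argument from stable manifold theory. Write $e=\pi(\bar e+\xi)$ with $\pi>0$ and $\xi\perp\bar e$. Then
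$$\pi^+=(1-t\mu+o(1))\pi,\qquad\xi^+=\Gamma\xi+f(\pi,\xi),$$
where $\Gamma$ is the restriction of $(I-tM)/(1-t\mu)$ to $\bar e^\perp$. The function $f$ is continuous and tends to zero uniformly as $\pi\to0$.

By the third exclusion, $\Gamma$ has no eigenvalue of modulus one. Split $\xi=(\xi',\xi'')$ spectrally, so that $\|\Gamma'\|<1$ and $\|(\Gamma'')^{-1}\|<1$. Let $\Xi$ be a product of two small closed balls around zero in these subspaces, and fix a sufficiently small $\pi_0>0$.

Given $(\xi_0,\dots,\xi_k)\in\Xi^{k+1}$, define $\pi_{i+1}:=\pi^+(\pi_i,\xi_i)\in(0,\pi_i)$ and $f_i:=f(\pi_i,\xi_i)$. The simultaneous assignments
$$\xi_0'\leftarrow0,\quad\xi_{i+1}'\leftarrow\Gamma'\xi_i'+f_i',\quad\xi_i''\leftarrow(\Gamma'')^{-1}(\xi_{i+1}''-f_i''),\quad\xi_k''\leftarrow0\qquad(0\le i<k)$$
define a continuous map of $\Xi^{k+1}$ into itself. By Brouwer's theorem it has a fixed point, which describes $k$ steps of the algorithm with all $\xi_i\in\Xi$.

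The sets of initial values $\xi_0$ with this property are nonempty, compact and decreasing in $k$. A point in their intersection starts a slow run. $\square$

Part (a) recovers the claim of [13] for an important class of problems.

**Corollary 5.2** *Assume that the inequality constraints are simple bounds $x_i-\underline x_i\ge0$ or $\overline x_i-x_i\ge0$, at most one of each kind per variable, and that $\gamma>(5+\sqrt5)/10\approx0.724$. Then every run accumulating at a strongly regular and strictly complementary KKT point satisfies Theorem 4.4 (i).*

**Proof.** Here $\kappa\le1$, and the condition on $\gamma$ is equivalent to $\kappa_\gamma>1$. $\square$

## 6 Rescaled Constraints

The slow runs of Theorem 5.1 (b) may be exceptional. We now show that a change of units makes slow runs typical, with or without strict complementarity.

Assume that $\nabla g_j(x^*)\ne0$ for some $j\in J$. By Proposition 2.2, this is automatic if $K\ne\emptyset$. For $\lambda\ge1$, define the equivalent problem $(P_\lambda)$ as follows:

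- If $K\ne\emptyset$, multiply every $g_j$, $j\in K$, by $\lambda^{-1/2}$.
- If $K=\emptyset$, fix one $j\in J$ with $\nabla g_j(x^*)\ne0$, and multiply $g_j$ by $\lambda$.

In this section, $\Phi$, $\Lambda_\ell$ and the algorithm refer to $(P_\lambda)$.

**Theorem 6.1** *Assume that $w^*$ is a strongly regular KKT point with $\nabla g_j(x^*)\ne0$ for some $j\in J$, and fix any parameters in Algorithm 3.1. Then there are constants $C$ and $\lambda_0$ such that, for each $\lambda\ge\lambda_0$, the number $C\lambda$ is a condition bound for $(P_\lambda)$, and there is an open set $\Omega$ with the following properties for all sufficiently small $\ell>0$:*

*(a) $\operatorname{vol}(\Lambda_\ell\setminus\Omega)\le C\lambda^{-1/2}\operatorname{vol}(\Lambda_\ell)$.*

*(b) From every $w^0\in\Lambda_\ell\cap\Omega$, the algorithm generates a run that consists of safe steps only and converges to $w^*$.*

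*(c) Each such run satisfies*
$$1-\frac C{\lambda^4}\le\liminf_{k\to\infty}\|w^k-w^*\|^{1/k}\le\limsup_{k\to\infty}\|w^k-w^*\|^{1/k}\le1-\frac1{C\lambda^4}.$$

In particular, the exponent $4$ in Theorem 4.4 cannot be lowered.

Below, $C$ denotes positive constants that are independent of $\lambda$ and may change from line to line. We first fix a large $\lambda$ and then take $\ell$ small. Thus the $o$-terms refer to a fixed problem, in which $t$ is bounded away from zero by Lemma 4.3. The iterates stay in $\Lambda_\ell$ by Lemma 4.1 (d).

For each of the two scalings, we construct $\Omega$ and positive numbers $E_k$ such that, along the runs in (b) and for all large $k$,
$$E_{k+1}\ge(1-Ct_k\lambda^{-2})E_k,\qquad E_k=O(\Psi(w^k)). \tag{10}$$
The constant in the $O$-term may depend on $\lambda$.

**Lemma 6.2** *If $K\ne\emptyset$, then the condition bound, statements (a) and (b) of Theorem 6.1, and (10) hold.*

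**Proof.** Put $\varepsilon:=\lambda^{-1/2}$, and let $G$ and $W$ denote the matrices of the unscaled problem. Formula (3) holds with $\varepsilon G_K$ and $\varepsilon W$ in place of $G_K$ and $W$. In particular,
$$a=r+G_N\zeta_N+\varepsilon G_K\zeta_K.$$
Let $R:=\|(r,\zeta_N)\|$. The third block of $\Phi$ has norm at most $C\varepsilon\|a\|+o(\|\Phi\|)$. Hence, for small $\varepsilon$,
$$R/2\le\|\Phi\|\le2R+C_1\varepsilon^2\|\zeta_K\|, \tag{11}$$
with a constant $C_1>0$ independent of $\lambda$.

*Condition bound.* Evaluate the unscaled operator at the point obtained from $w$ by replacing $z_K$ with $\varepsilon z_K$. Its first two blocks agree with those of $\Phi(w)$. For the third block, use (2) and
$$|\min\{g_j,\varepsilon z_j\}|\le\varepsilon^{-1}|\min\{\varepsilon g_j,z_j\}|\qquad(z_j\ge0).$$
Proposition 2.1 for the unscaled problem gives $\|u\|+\|\zeta_N\|+\varepsilon\|\zeta_K\|\le C\varepsilon^{-1}\|\Phi\|$. Therefore $C\varepsilon^{-2}=C\lambda$ is a condition bound.

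*The set $\Omega$.* Since $G_K$ has full column rank,
$$\|\Phi(\hat w)\|\ge\|a+q\|-o(\|\Phi\|)\ge\varepsilon\|\zeta_K\|/C-C\|\Phi\|.$$
Thus there is an $\eta\in(0,1)$, independent of $\lambda$, such that the fast step is rejected near $w^*$ on
$$\Omega:=\{w\mid\|\Phi(w)\|<\eta\varepsilon\|\zeta_K\|\}.$$
By (11), $\Lambda_\ell$ contains all points with $\zeta\ge0$, $R\le\ell/4$ and $\|\zeta_K\|\le\ell/(2C_1\varepsilon^2)$. The points of $\Lambda_\ell\setminus\Omega$ satisfy $\zeta\ge0$, $R\le2\ell$ and $\|\zeta_K\|\le\ell/(\eta\varepsilon)$. Comparing volumes in the coordinates $(r,\zeta)$ proves (a).

*Invariance.* Let $w\in\Lambda_\ell\cap\Omega$ and $Q:=\|\Phi\|/\|\zeta_K\|$. Since $\|v\|\le C\|\Phi\|$, we have
$$\|\zeta_K^+\|\ge(1-C\varepsilon)\|\zeta_K\|. \tag{12}$$
If $Q<2C_1\varepsilon^2$, it follows for small $\varepsilon$ that $Q^+<4C_1\varepsilon^2<\eta\varepsilon$.

If $Q\ge2C_1\varepsilon^2$, then (11) gives $R\ge\|\Phi\|/4$. By (3) and (7),
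$$\|r\|\le\|\hat A^TP\Phi\|+C\varepsilon\|\Phi\|\le2\sqrt D+C\varepsilon\|\Phi\|.$$
Lemma 4.1 (b) gives $\|\zeta_N\|\le\sqrt D+C\|r\|+o(\|\Phi\|)$. Hence $D\ge\|\Phi\|^2/C$ for small $\varepsilon$. Since $S\le C\|\Phi\|^2$, Lemma 4.2 yields $t\ge1/C$. By (6) and (12), $Q^+\le(1-1/C)Q$ for small $\varepsilon$.

In both cases $w^+\in\Omega$. Together with Lemma 4.3, this proves (b). The two cases also show that $Q\le4C_1\varepsilon^2$ from some iteration on.

*Proof of (10).* Let $E:=\|a\|^2+\|\zeta\|^2$. We have $\|\hat A^T\hat A-I\|\le C\varepsilon^2$, so Lemma 4.1 (b) gives $\|q+\hat A^T\Phi\|\le C\varepsilon^2\|\Phi\|$. Using $v\le B^T\Phi$ and $\zeta\ge0$, we obtain
$$\begin{aligned}E^+-E&\ge2t(a^Tq-\zeta^Tv)\\&\ge-2t\big(\Phi^TH(w-w^*)+C\varepsilon^2\|a\|\|\Phi\|\big)\\&\ge-Ct\big(\|\Phi\|^2+\varepsilon^2\sqrt E\,\|\Phi\|\big).\end{aligned}$$
Eventually $\|\Phi\|\le4C_1\varepsilon^2\sqrt E$, and the last expression is then at least $-Ct\varepsilon^4E=-Ct\lambda^{-2}E$. $\square$

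For the second scaling, the matrix $G$ is large and the stepsizes need not settle down. A suitable linear functional allows us to avoid tracking them.

**Lemma 6.3** *If $K=\emptyset$, then the condition bound, statements (a) and (b) of Theorem 6.1, and (10) hold.*

**Proof.** After changing $\lambda$ by a constant factor, we may assume that the scaled column is $G_j=\lambda b$ with $\|b\|=1$. The other columns do not depend on $\lambda$. The condition bound follows from $a=r+G\zeta$ and (8).

Define
$$\alpha:=b^Ta+2\zeta_j/\lambda.$$
By (9) and the identity $2(b^Tr)_+-b^Tr=|b^Tr|$, a safe step gives
$$\alpha^+=\alpha+t\big(|b^Tr|-2\zeta_j/\lambda\big)+o(\|\Phi\|). \tag{13}$$

*The set $\Omega$.* We have $|\alpha-\lambda\zeta_j|\le C\|\Phi\|$ and $\|G\zeta\|\ge\lambda\zeta_j-C\|\Phi\|$. Let
$$\Omega:=\{w\mid\|\Phi(w)\|<\eta\alpha\},$$
where $\eta>0$ is small and independent of $\lambda$. On $\Lambda_\ell\cap\Omega$ we then have $\alpha/2\le\lambda\zeta_j\le2\alpha$ and $\|G\zeta\|\ge2\|\Phi\|$. By (8), the fast step is rejected, and (13) implies
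$$\alpha^+\ge(1-5t\lambda^{-2})\alpha. \tag{14}$$

The set $\Lambda_\ell$ contains all points with $\zeta\ge0$ and $\|(r,\zeta)\|\le\ell/2$. The points of $\Lambda_\ell\setminus\Omega$ satisfy $\|(r,\zeta)\|\le2\ell$ and $0\le\zeta_j\le C\ell/\lambda$. This proves (a), even with $\lambda^{-1}$ in place of $\lambda^{-1/2}$.

*Invariance.* Let $w\in\Lambda_\ell\cap\Omega$ and $Q:=\|\Phi\|/\alpha$. We distinguish three cases.

Case 1: $Q<\eta/2$. Then $Q^+<\eta$ by (14).

Case 2: $|b^Tr|\ge2\zeta_j/\lambda$. Then (13) gives $\alpha^+\ge(1-o(1))\alpha$. By (6) and Lemma 4.3, $\|\Phi\|$ is reduced by a factor bounded away from one for the fixed $\lambda$. Hence $Q^+<Q$.

Case 3: $Q\ge\eta/2$ and $|b^Tr|<2\zeta_j/\lambda$. Then $\lambda\zeta_j\le4\|\Phi\|/\eta$, and Lemma 4.1 (b) gives $|v_j|\le\zeta_j+o(\|\Phi\|)$. The other components of $v$ are bounded in modulus by $C\|\Phi\|$. Hence $S\le C\|\Phi\|^2$. Furthermore,
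$$\|r\|\le\sqrt D+o(\|\Phi\|),\qquad\zeta_i\le\sqrt D+C\|r\|+o(\|\Phi\|)\quad(i\ne j).$$
Since $\zeta_j\le C\|\Phi\|/\lambda$, we conclude that $D\ge\|\Phi\|^2/C$ for large $\lambda$. Lemma 4.2 gives $t\ge1/C$. By (6) and (14), $Q^+<Q$ for large $\lambda$.

Thus $w^+\in\Omega$ in all cases, and (b) follows with Lemma 4.3. By (14), the numbers $E_k:=\alpha_k^2$ satisfy (10). $\square$

**Proof of Theorem 6.1.** Only (c) remains. Its upper bound follows from Theorem 4.4 with $\chi=C\lambda$.

For the lower bound, let $\omega:=C\lambda^{-2}\le1/2$, where $C$ is the constant in (10). By (6) and (10), there are positive numbers $C'$ and $C''$, independent of $k$, such that
$$C'\exp\Big(-2\omega\sum_{i<k}t_i\Big)\le\Psi(w^k)\le C''\exp\Big(-\sigma\sum_{i<k}t_i^2\Big). \tag{15}$$
Let $\bar t_k$ be the mean of $t_0,\dots,t_{k-1}$. Comparing the two sides and using the Cauchy-Schwarz inequality, we get
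$$\sigma\bar t_k^{\,2}\le2\omega\bar t_k+O(1/k).$$
Hence $\limsup\bar t_k\le2\omega/\sigma$. The left inequality in (15) now yields
$$\liminf_{k\to\infty}\Psi(w^k)^{1/k}\ge\exp(-4\omega^2/\sigma),$$
and Proposition 2.1 completes the proof. $\square$

We can now answer the question raised in the introduction.

**Corollary 6.4** *Assume that $w^*$ is a strongly regular KKT point, and fix any parameters in Algorithm 3.1. The following statements are equivalent:*

*(a) For every positive rescaling of the constraints with $z_j^*=0$, every run accumulating at $w^*$ converges superlinearly.*

*(b) $\nabla g_j(x^*)=0$ for every $j$ with $z_j^*=0$.*

**Proof.** If (b) holds, then $K=\emptyset$ by Proposition 2.2, and $\kappa=0$ for every scaling. Theorems 4.4 and 5.1 (a) give (a). If (b) fails, Theorem 6.1 shows that (a) fails. $\square$

## 7 A Modified Algorithm

The term $O(\|\zeta\|)$ in Lemma 4.1 (c) disappears if $\Phi(w^k)$ is replaced by $\Phi(w^k)-B_kz^k_{J_k}$ on the right-hand side of (4). Such coupling terms are customary in active-set Newton methods; see, for example, [12]. The descent proof for $\tilde d^k$ uses the original right-hand side, however, so this remedy calls for a second solve or a different safeguard.

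One can instead keep both directions and change only the test (5), because a single fast step near $w^*$ is enough. The device belongs to the family of watchdog and nonmonotone stabilization techniques [2, 9]. Choose $\Theta_0\ge\Psi(w^0)$, and replace (5) by
$$\Psi(\hat w^k)\le\gamma\Theta_k. \tag{16}$$
Set $\Theta_{k+1}:=\gamma\Theta_k$ after a fast step and $\Theta_{k+1}:=\Theta_k$ after a safe step.

**Theorem 7.1** *The modified algorithm is well-defined, keeps $z^k\ge0$, and solves only the linear system (4) at each iteration. Moreover:*

*(a) Every accumulation point of a run is stationary for (1).*

*(b) If a strongly regular KKT point $w^*$ is an accumulation point, then $w^k\to w^*$ and eventually all steps are fast. The convergence is Q-superlinear, and Q-quadratic under (Q).*

**Proof.** The directions and the line search are unchanged, so the first assertions follow from Proposition 3.2. By induction, $\Psi(w^k)\le\Theta_k$ for all $k$.

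If infinitely many steps are fast, then $\Theta_k\to0$, and every accumulation point is a KKT point. Otherwise (16) eventually fails at every iteration, and then so does (5). A tail of the run is therefore a run of Algorithm 3.1, and Proposition 3.2 applies. This proves (a).

For (b), suppose that only finitely many steps are fast. Theorem 4.4, applied to the tail, gives $w^k\to w^*$. Hence $\Psi(\hat w^k)\to0$, while $\Theta_k$ is eventually a positive constant. Then (16) holds for all large $k$, a contradiction.

Thus infinitely many steps are fast and $\Psi(w^k)\to0$. Lemma 4.1 (d), whose proof does not involve the acceptance test, gives $w^k\to w^*$. After a sufficiently late fast step we have $\zeta^k=0$. Lemma 4.1 (c) then yields $\Psi(\hat w^k)\le\gamma\Psi(w^k)\le\gamma\Theta_k$. By induction, all later steps are fast, and the rates follow from the same lemma. $\square$

## 8 Final Remarks

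The two kinds of steps in Algorithm 3.1 can work against each other. Under strict complementarity, (9) is to first order a damped projected gradient iteration in the coordinates $(a,\zeta)$. It can keep the error in a flat valley of $\Psi$, where setting $\zeta$ to zero increases the merit function. The one step that would start the superlinear phase is then rejected forever.

Some questions remain open. Theorem 5.1 does not cover the range $\gamma\le\kappa<\kappa_\gamma$ when $\gamma<1/3$, the borderline $\kappa=\kappa_\gamma$, or the exceptional set $\mathcal N$. Without strict complementarity, we have no exact criterion for a given scaling. Finally, the rates in Sections 4 and 6 rely on the monotone rule (6). Example 3.3 shows that a nonmonotone line search does not restore superlinear convergence in general, but its worst-case linear rate may be different.
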